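# When Is Agnostic Physics-Driven Learning Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic Equilibrium Propagation (Æqprop) lets an unknown physical system take a gradient step with one nudge, provided the system minimizes an energy. We determine which other hardware can learn in this way. To any library of parts with $d$ real modes per wire we attach an algebraic index $\kappa$, which is either at most $d^2$ or infinite. If it is finite, $\kappa$ nudges produce a gradient step in every network built from the library, whatever its size, and fewer nudges cannot be exact. If it is infinite, no steady-state protocol beats trial and error in the worst case by more than a factor depending on $d$, even with exact measurements, nonlinear feedback and unlimited computation. For scalar signals, an energy function is therefore necessary as well as sufficient. We also treat hardware whose couplings are tied by design. One nudge requires $n(n-1)/2$ linear constraints on an $n\times n$ response matrix, as many as symmetry imposes. Yet $n^{o(1)}$ nudges give exact gradients under only $o(n^2)$ constraints.

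## 1 Introduction

Large neural networks can be trained because the number of passes that backpropagation needs does not grow with the number of parameters. Physical learning machines need the same property. They should also have it without a digital model of the device, which is seldom accurate.

Æqprop [1], which builds on equilibrium propagation [2], achieves this for systems that minimize an energy. An operator holds the parameters in place and pushes the outputs towards their targets, and the parameters respond with a gradient step. Many devices, however, have no energy function: examples are amplifiers, directed synapses and lossy nonlinear resonators. Recent work gives further sufficient conditions for physical gradients, in the form of a known similarity between the linearized system and its transpose [3–5].

Three questions remain. Are such conditions necessary, once every possible protocol is allowed? When they fail, can anything beat order-zero methods, which try one direction at a time? And how much freedom must a device give up to be trainable?

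We answer them in two settings.

1. **Freely assembled parts.** We determine the cost of a gradient for every library of parts (Theorem 1). It is either an explicit constant or proportional to the number of parameters. Similarity characterizes cost one, and every other positive integer also occurs. With nonlinear parts, the proportional cost can persist throughout training (Theorem 2).
2. **Tied couplings.** Every exact protocol reduces to a generalized reciprocity identity. With one nudge, or with bounded amplification, about half of the couplings must be tied (Theorem 3). With $n^{o(1)}$ nudges, almost all of them can be free (Theorem 4).

## 2 The Reciprocity Index: The Cost of an Agnostic Gradient Step

We consider networks whose nodes carry vectors in $\mathbb R^d$. For instance, $d=1$ for voltages and $d=2$ for complex amplitudes. A *part* with $p$ terminals is a smooth map from $(\mathbb R^d)^p$ to itself, giving the forces needed to hold its terminals at given values. A *network* consists of finitely many parts attached to nodes, each multiplied by a positive *strength*. Their forces add up to a map $F$. In an energy-based system, $F=\nabla E$.

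The nodes are split into inputs $x$, state nodes $s$, and $n$ parameter nodes $\theta$. A trainable weight is a part with one terminal on a parameter node. Some state nodes are outputs and the others are *hidden*. All nodes that are not hidden are *ports*. At a steady state, $F$ equals the applied force at the ports and vanishes at the hidden nodes.

The free state $s(\theta,x)$ solves $F_s=0$. We assume that $\partial_sF_s$ is invertible there, and that small nudges keep the system on this branch. For a fixed sample $(x,y)$ the loss is
$$\mathcal L(\theta)=C(s(\theta,x),y),$$
where the smooth cost $C$ involves only the outputs.

A *library* $\mathcal T$ is any set of square matrices made of $d\times d$ blocks that contains the leak $I$ and the spring $\left(\begin{smallmatrix}I&-I\\-I&I\end{smallmatrix}\right)$. In a *$\mathcal T$-network*, the Jacobian of each part lies in $\mathcal T$ at every point. In particular, each matrix of $\mathcal T$ is available as a linear part. The library of all symmetric matrices gives the energy-based systems.

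The operator knows $\mathcal T$ but not the network, and may do the following.

- **Run an experiment.** The operator imposes any $C^1$ law $\Psi(z,f)=0$ between the port values $z$ and the port forces $f$, with one equation per coordinate of $z$. It then reads the steady state $(z,f)$ exactly. This covers clamping, nudging, homeostatic control and nonlinear feedback between all ports.
- **Follow a protocol.** Each experiment, and the final answer, is any measurable function of the earlier outcomes and of a random seed.

In lower bounds, experiments must be *well posed*: each network of the hard family that agrees with the earlier outcomes has exactly one steady state, and this state is nondegenerate.

**Definition.** A *path pair* of $\mathcal T$ is a pair of $d\times d$ matrices
$$a=K^1_{i_1j_1}K^2_{i_2j_2}\cdots K^r_{i_rj_r},\qquad b=K^r_{j_ri_r}\cdots K^2_{j_2i_2}K^1_{j_1i_1},$$
with $K^1,\dots,K^r\in\mathcal T$ and arbitrary block indices. The *reciprocity index* $\kappa$ is the least $k$ for which there are $d\times d$ matrices $P_l,Q_l$ with
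$$b^\top=\sum_{l=1}^kP_l\,a\,Q_l\qquad\text{for every path pair }(a,b).\tag{1}$$
If there is no such $k$, then $\kappa=\infty$.

The matrices $a$ and $b$ are the transmissions of a chain of parts in its two directions. We will see that $\kappa$ is finite exactly when every linear combination of chains that cancels in one direction also cancels in the other. For a finite library, this can be checked by linear algebra in dimension $2d^2$.

**The $\kappa$-phase procedure.** Let $\kappa<\infty$. As in [1], the parameters are tied to control knobs $u$ by the energy $\|u-\theta\|^2/2\varepsilon$.

1. Present the input, and adjust $u$ so that $\theta$ stays in place. Read the error $e_o=\partial C/\partial s_o$ at each output $o$. This is the *free phase*.
2. Keep $u$ fixed. For $l=1,\dots,\kappa$ in turn, apply the force $-\beta Q_le_o$ to each output. Record the displacement $\delta_i^l$ of each parameter node from its free-phase value.
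3. Move each parameter node to $\theta_i^+=\theta_i+\sum_lP_l\delta_i^l$.

Each operation involves a single node and uses no knowledge of the network.

**Theorem 1.** *Every library has either $\kappa\le d^2$ or $\kappa=\infty$.*

*(i) If $\kappa<\infty$, then on every $\mathcal T$-network the procedure gives*
$$\theta^+=\theta-\varepsilon\beta\,\nabla\mathcal L(\theta)+O(\varepsilon^2\beta+\varepsilon\beta^2).$$
*On linear networks, $\kappa$ experiments after the free phase give $\nabla\mathcal L$ exactly.*

*(ii) If $\kappa<\infty$, no protocol with fewer than $\kappa$ experiments after the free phase gives $\nabla\mathcal L$ exactly on all linear $\mathcal T$-networks.*

*(iii) If $\kappa=\infty$, then for every $n\ge2$ there is a random linear $\mathcal T$-network, with squared error cost and $\nabla\mathcal L(0)\neq0$ almost surely, on which the answer $v$ of any protocol with $k$ experiments satisfies*
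$$\mathbb E\|v-\nabla\mathcal L(0)\|^2\ \ge\ \Big(1-\frac{k(d+d^2)}{n-1}\Big)\,\mathbb E\|\nabla\mathcal L(0)\|^2.$$

All proofs are in Appendix A. For comparison with (iii), trying $k\le nd$ random orthogonal directions gives the factor $1-k/(nd)$. So trial and error is optimal up to a factor depending only on $d$.

**Remark.** The networks in (ii) and (iii) are stable, and the operator may know their wiring and their parts. Only the strengths are unknown, within an arbitrarily small tolerance.

## 3 No Amortization: The Cost of a Whole Training Run

One might hope to pay the factor $n$ only once, by calibrating a digital twin or a feedback network. Adding a single non-reciprocal part to the energy-based library can defeat this.

**Theorem 2.** *Let $d=1$, and let $\mathcal T$ contain all symmetric matrices and one nonsymmetric matrix. Consider the $\mathcal T$-networks with $n\ge20$ parameters whose loss satisfies $\frac12I\preceq\nabla^2\mathcal L\preceq\frac32I$ and has its minimizer in the unit ball. There are absolute constants $c,\delta_0>0$ such that, for $\delta\le\delta_0$, any protocol that minimizes each such loss to accuracy $\delta$ with probability at least $1/2$ needs at least $c\,n\log(1/\delta)$ experiments.*

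Gradient descent with finite differences matches this bound. The same losses can also be realized by the energy $\frac12(s-\mathcal L(\theta))^2$ with cost $C=s$. There one nudge gives the exact gradient, so $O(\log(1/\delta))$ experiments suffice.

## 4 Tied Couplings: How Much Symmetry Is Needed?

So far, parts were assembled independently. A designer may also tie distant couplings together, for instance by a mirror symmetry.

To study this, consider $n$ scalar ports with response $z=(I+H)f$. The unknown matrix $H$ has norm at most $1/2$ and lies in a known linear space $S$. All ports are outputs, and the parameters are bias forces. For an error vector $e$, the gradient is $e+H^\top e$. We say that $S$ has *cost at most $k$* if, for every $e$, some protocol with $k$ experiments returns $H^\top e$ for all such $H$. Symmetric matrices have cost one.

**Theorem 3.** *Let $S$ be a linear space of real $n\times n$ matrices, and let $k\geq1$.*

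*(i) If $S$ has cost at most $k$, there are matrices $P_l,Q_l$, an $n\times k$ matrix $V$ and a linear map $\Xi$ such that*
$$H^\top=\sum_{l=1}^kP_lHQ_l+\Xi(HV)\qquad\text{for all }H\in S.\tag{2}$$
*Conversely, (2) gives each gradient in $k$ experiments, once $HV$ has been measured.*

*(ii) If $S$ has cost at most $k$, its codimension is at least $n(n-k)/2k$.*

*(iii) Suppose (2) holds with $\Xi=0$ and with gain $\sum_l\|P_l\|\|Q_l\|\le\Gamma$, where $\Gamma\ge1$. With $t=\lfloor\frac12\log_2n\rfloor$,*
$$\dim S\le n^2\Big(\tfrac12+\tfrac12\exp(-t/\Gamma^2)+n^{-1/2}\Big).$$

Energy-based systems therefore have the largest possible number of free couplings for one nudge. Asymptotically, the same holds for any number of nudges with bounded gain. This suggests that half of the couplings must always be given up, but that is false.

**Theorem 4.** *Let $n=2^m$, and let $\ell$ be an integer with $1\le\ell\le m$. There is an explicit space $S$ with*
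$$\dim S\ge\big(1-2\exp(-\ell^2/2m)\big)\,n^2$$
*on which*
$$H^\top=\sum_\pi c_\pi\,\pi H\pi^\top.\tag{3}$$
*The $\pi$ are signed permutation matrices. Both the number of terms and the gain $\sum|c_\pi|$ are at most $(4\mathrm em/\ell)^\ell$.*

Each experiment applies the error vector with its entries permuted and some signs flipped. Taking $\ell=\lceil m^{2/3}\rceil$ leaves a fraction $1-o(1)$ of the couplings free, with cost and gain $n^{o(1)}$. Taking $\ell$ to be a small multiple of $m$ shows that, for each $\gamma>0$, cost $n^\gamma$ is reached with $O(n^{2-\gamma'})$ constraints for some $\gamma'>0$.

Both consequences hold for all large $n$, by padding $H$ with zeros. Together with Theorem 3(ii), they show that cost $n^{o(1)}$ needs $n^{2-o(1)}$ constraints, while any polynomial cost allows a polynomial saving.

## 5 Illustrations

**Scalar signals.** For $d=1$, the pair $(1,1)$ forces $b=a$ in (1). So $\kappa=1$ if every matrix of $\mathcal T$ is symmetric, and $\kappa=\infty$ otherwise. The energy assumption of [1] cannot be weakened.

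**One nudge.** If $\kappa=1$, the pair $(I,I)$ gives $Q_1=P_1^{-1}$. So $\kappa=1$ exactly when one change of basis, applied at every node, turns each $K\in\mathcal T$ into $K^\top$. This is the nodewise form of the intertwining condition of [3].

**Every integer occurs.** Let $d\ge2$. Add to the leak and the spring a two-terminal part with zero diagonal blocks, $K_{12}=\operatorname{diag}(0,\dots,0,1)$ and $K_{21}=I-K_{12}$. Comparing ranks in (1) gives $\kappa\ge d-1$.

All path pairs have the form $a=\operatorname{diag}(\alpha,\dots,\alpha,\alpha')$ and $b=\operatorname{diag}(\alpha',\dots,\alpha',\alpha)$. In terms of matrix units, (1) holds with $P_1=E_{1d}+E_{d1}$, $P_l=E_{ld}$ for $1<l<d$, and $Q_l=P_l^\top$. So $\kappa=d-1$.

**Lossy Kerr resonators.** Let $d=2$, and put
$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=XZ.$$
In the small-signal model of driven resonators, real couplings contribute multiples of $I$. Loss contributes diagonal blocks proportional to $J$. The Kerr energy $|z|^4/4$ contributes diagonal blocks $|z|^2I+2zz^\top$, which span $I,X,Z$.

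With loss alone, $\kappa=1$, using $P_1=Q_1=Z$. With the Kerr term alone, $\kappa=1$ by symmetry. With both, the span of the path pairs contains $(J,J)$ and $(XZ,ZX)=(J,-J)$, so $\kappa=\infty$. Two trainable libraries can thus have an untrainable union.

**Tied couplings.** With $m=16$ and $\ell=2$, the construction of Theorem 4 has $65{,}536$ ports, leaves $61\%$ of the couplings free, and uses at most $1{,}129$ experiments.

## 6 Related Work

**Sufficient conditions.** Computing sensitivities with an adjoint network is classical in circuit theory [6], and reciprocity was used for physical backpropagation in [7]. Bösch et al. [3] unify exact methods and extend them through intertwiners. Li et al. [4] use spatial symmetries, and Fernández-Alcázar et al. [5] use known coupling ratios that satisfy a loop condition. These are one-term identities of the form (2). Our procedure takes its control mechanism from [1].

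**Non-reciprocal systems.** Existing methods accept approximate gradients [8], modify the dynamics [9], or learn the transpose [10]. Stern et al. [11] argue that exact gradient descent does not scale without time-reversal symmetry, by analyzing the supervisor required by their contrastive rule. Theorem 1 concerns steady states, where it covers all protocols and locates the boundary exactly.

**Query lower bounds.** The limits of matrix–vector products without the transpose are studied in [12, 13]. Without feedback, Theorem 2 is a bound for derivative-free optimization from exact values, a setting treated in [14, 15]. We claim only its extension to feedback and its physical realization. Feedback lets a query depend on its own answer, which we handle by a smoothing argument in the spirit of the Kac–Rice formula.

**Rigidity.** Theorem 4 borrows an idea that Alman and Williams [16] used for Hadamard matrices: interpolate parity on the typical Hamming weights only. Sum-of-squares identities such as those of Hrubeš [17] also give formulas for transposition on large subspaces. They use at least $n$ terms, which is already enough to measure the whole matrix.

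## 7 Discussion, Limitations, and Conclusion

For freely assembled hardware, agnostic gradient descent at a cost independent of size is possible exactly when transmission in one direction determines transmission in the other. Energy minimization is the simplest way to ensure this, and for scalar signals it is the only way.

The lower bounds count steady states observed at the ports. They do not cover transients, multistable experiments, or access to hidden nodes. They are also worst-case bounds, and approximate rules may work well on a device whose non-reciprocity is weak. Unlike Æqprop, the $\kappa$-phase procedure asks each controller to store and combine displacements. Theorem 4 concerns linear responses and uses nonlocal ties, so it is not yet a practical design.

We leave open whether a constant number of nudges, with unbounded gain, can free a fixed fraction of the couplings above one half.

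## A Proofs

The appendix is organized as follows.

- Sections A.1 and A.2 introduce the algebra of path pairs and prove the gradient property.
- Section A.3 builds the hard networks.
- Section A.4 bounds what an experiment with feedback can reveal.
- Sections A.5 and A.6 prove the lower bounds of Theorems 1 and 2.
- Sections A.7 and A.8 prove Theorems 3 and 4.

### A.1 Notation

We write $\iota_1,\iota_2,\dots$ for the standard basis vectors. We use two standard facts [18]: a semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on a Euclidean space is Borel and is $C^1$ on a dense open set.

Let $\mathfrak B$ be the linear span of the path pairs. It is the algebra generated by the pairs $(K_{ij},K_{ji})$, $K\in\mathcal T$, under the product
$$(a,b)(a',b')=(aa',b'b).$$
Let $\mathfrak A$ be the unital algebra formed by its first components.

If $\mathfrak B$ contains a pair $(0,\Delta)$ with $\Delta\ne0$, then (1) is impossible and $\kappa=\infty$. Otherwise, $\rho(a)=b^\top$ is a well-defined linear map on $\mathfrak A$. It satisfies $\rho(I)=I$ and $\rho(aa')=\rho(a)\rho(a')$. Every linear map on $d\times d$ matrices has the form $a\mapsto\sum_lP_laQ_l$, with $Q_l$ ranging over the $d^2$ matrix units. Extending $\rho$ linearly therefore gives $\kappa\le d^2$.

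### A.2 Proof of the Gradient Property (Theorem 1(i))

Let $K$ be the Jacobian of $F$ at the free state $s_0$. Summing over the parts shows that $(K_{ij},K_{ji})\in\mathfrak B$ for all nodes $i,j$. Applying $\rho$ block by block thus gives $\rho(K)=K^\top$.

The inverse $K_{ss}^{-1}$ is a polynomial in $K_{ss}$, so its blocks lie in $\mathfrak A$. Put $G=-K_{\theta s}K_{ss}^{-1}$. Since $\rho$ is a homomorphism,
$$\rho(G)=-K_{s\theta}^\top K_{ss}^{-\top}=(\partial s/\partial\theta)^\top.$$
Extend $e$ by zero on the hidden nodes, and let $P_l,Q_l$ act node by node. By (1),
$$\nabla\mathcal L=\rho(G)e=\sum_lP_l\,G\,Q_le.\tag{4}$$

The free phase sets $u=\theta+\varepsilon F_\theta(\theta,s_0)$. The steady state of phase $l$ then solves
$$\delta=-\varepsilon\big[F_\theta(\theta+\delta,s)-F_\theta(\theta,s_0)\big],\qquad F_s(\theta+\delta,s)=-\beta Q_le.$$
By the implicit function theorem, the solution is smooth in $(\varepsilon,\beta)$ near $(0,0)$. We have $\delta=0$ whenever $\varepsilon=0$ or $\beta=0$, so $\delta/(\varepsilon\beta)$ extends smoothly.

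At $\varepsilon=0$ we have $s=s_0-\beta K_{ss}^{-1}Q_le+O(\beta^2)$, and the bracket equals $\beta GQ_le+O(\beta^2)$. Hence
$$\delta^l=-\varepsilon\beta\,GQ_le+O(\varepsilon^2\beta+\varepsilon\beta^2),$$
and (4) gives the claim. In a linear network with $\theta$ clamped, the force on $\theta$ changes by exactly $\beta GQ_le$, so (4) gives the exact gradient. ∎

### A.3 The Hard Networks

A *dipole* is a linear $\mathcal T$-network with two ports whose Jacobian has a positive definite symmetric part. Eliminating its hidden nodes leaves a $2\times2$ block matrix $D$, which also has a positive definite symmetric part.

**Lemma 5.** *The span $\mathfrak B'$ of the pairs $(D_{12},D_{21})$ of dipoles contains $\mathfrak B$.*

*Proof.* The space $\mathfrak B'$ is closed, being finite-dimensional. All networks below are dipoles when $\lambda$ is large.

Let $K\in\mathcal T$ and $i\ne j$. Take terminals $i$ and $j$ as ports, hide the others, and add a leak of strength $\lambda$ at each node. The resulting pair is $(K_{ij},K_{ji})+O(1/\lambda)$. So $(K_{ij},K_{ji})\in\mathfrak B'$. In particular, the spring gives $(I,I)\in\mathfrak B'$.

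Next, hide all terminals of $K$, join terminal $i$ by springs to two new ports, and again add leaks. Then
$$D_{12}=D_{21}=-\big((\lambda+2)I+K_{ii}+O(1/\lambda)\big)^{-1}=-\frac{I}{\lambda+2}+\frac{K_{ii}}{(\lambda+2)^2}+O(\lambda^{-3}).$$
Removing the multiple of $(I,I)$ and rescaling gives $(K_{ii},K_{ii})\in\mathfrak B'$.

Finally, glue port 2 of a dipole $D$ to port 1 of a dipole $D'$. Hide the common node and add a leak of strength $\lambda$ to it. The new pair is
$$-\lambda^{-1}(D_{12}D'_{12},\,D'_{21}D_{21})+O(\lambda^{-2}).$$
So $\mathfrak B'$ is closed under the product, and it contains the generators of $\mathfrak B$. ∎

Fix finitely many dipoles $D^\alpha$ whose pairs span $\mathfrak B'$, and put $D=\sum_\alpha D^\alpha$. Given pairs $(a_o,b_o)\in\mathfrak B$ for $o=1,\dots,d$, write
$$(a_o,b_o)=\sum_\alpha c_{o\alpha}(D^\alpha_{12},D^\alpha_{21}).$$
Put $c_{0\alpha}=-\sum_{o\ge1}c_{o\alpha}$, and define $(a_0,b_0)$ by the same formula.

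Take $n$ parameter nodes and outputs $o=0,\dots,d$. Let $g\in\mathbb R^n$ be small, with $\sum_ig_i=0$. Join parameter $i$ (port 1) to output $o$ (port 2) by a copy of each $D^\alpha$, with strength $1+g_ic_{o\alpha}>0$. The Jacobian of this network has a positive definite symmetric part.

The two zero-sum conditions remove $g$ from the diagonal blocks. The port forces are therefore
$$f_{\theta_i}=(d+1)D_{11}\theta_i+D_{12}\sum_os_o+g_i\sum_{o\ge1}a_o(s_o-s_0),\tag{5}$$
$$f_{s_o}=nD_{22}s_o+D_{21}\sum_i\theta_i+b_o\sum_ig_i\theta_i.\tag{6}$$

Choose vectors $\mu_o$ with $\sum_o\mu_o=0$ and $\mu_o-\mu_0=\iota_o$ for $o\ge1$. Take $C=\frac12\sum_o\|s_o-y_o\|^2$, with targets $y_o=nD_{22}^\top\mu_o$. The free state is $s_o=-(nD_{22})^{-1}\sum_i(D_{21}+g_ib_o)\theta_i$. Hence
$$\nabla_{\theta_i}\mathcal L(0)=\sum_o(D_{21}+g_ib_o)^\top\mu_o=g_i\sum_{o\ge1}b_o^\top\iota_o.\tag{7}$$
At $\theta=0$ the free phase has $z=f=0$ and reveals nothing.

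### A.4 A Technical Lemma on Feedback

**Lemma 6.** *Let $g$ be uniform in a closed ball $\mathbb B$ of radius $r$ and dimension $m$, and put $\sigma^2=r^2/(m+2)$. Suppose the port forces are*
$$f=\Lambda_g(z)=\Lambda_0(z)+U\,W(z)\,g,$$
*where $\Lambda_0$ and $W$ are smooth and $U$ is a fixed matrix with $d$ columns. Put $q=d+d^2$. Then the answer $\hat g$ of any protocol with $k$ well-posed experiments satisfies*
$$\mathbb E\|\hat g-g\|^2\ge(m-kq)\,\sigma^2.$$

*Proof.* Fix the seed, and center $\mathbb B$ at $0$ by changing $\Lambda_0$. We use induction on $k$. For $k=0$ the bound holds because $\mathbb Eg=0$ and $\mathbb E\|g\|^2=m\sigma^2$.

Let $k\ge1$. We may assume $kq<m$ and $r>0$. Let $\Psi$ be the first experiment, put $h_g(z)=\Psi(z,\Lambda_g(z))$, and let $\zeta(g)$ be the unique zero of $h_g$. We will show that, after revealing some extra information, $g$ is uniform on a slice of $\mathbb B$ of codimension $q$.

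*Step 1: a fixed value of $z$.* Put $w=W(z)g$. The value $h_g(z)$ depends only on $(z,w)$. By the chain rule,
$$\partial h_g(z)=A+B\,L_z(g).$$
Here $A$ and $B$ depend only on $(z,w)$, the matrix $B$ has $d$ columns, and $L_z(g)=\partial_z[W(z)g]$ is linear in $g$.

For fixed $A$ and $B$, the function $g\mapsto\det(A+BL_z(g))$ depends on at most $d^2$ linear forms of $g$. This is clear if it vanishes identically. Otherwise some $A'=A+BL_z(g_0)$ is invertible, and the function equals
$$\det A'\cdot\det\big(I_d+L_z(g-g_0)A'^{-1}B\big).$$

Choose an orthogonal projection $\Pi=\Pi(z,w)$ of rank $q$ whose range contains these forms and the rows of $W(z)$. The choice can be made semialgebraic in $(A,B,L_z,W(z))$, hence Borel in $(z,w)$.

For fixed $z$, the slices $\{g'\in\mathbb B:\Pi g'=\Pi g\}$ partition $\mathbb B$. The quantities $w$, $\Pi$, $h_g(z)$ and $\det\partial h_g(z)$ are constant on each slice. Conditioning first on $w$ and then on $\Pi g$ shows that $g$ is conditionally uniform on its slice.

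*Step 2: smoothing the steady state.* By uniqueness and the implicit function theorem, $\zeta$ is continuous. Let $\Omega$ be a closed ball containing $\zeta(\mathbb B)$ in its interior.

By the inverse function theorem and compactness, there is $\tau>0$ with the following property. For each $g$, the open $\tau$-ball around $\zeta(g)$ lies in $\Omega$, and $h_g$ maps it diffeomorphically onto a set containing a fixed neighborhood of $0$. Also, for each $\tau'>0$, the norm of $h_g(z)$ is bounded away from zero on the compact set where $g\in\mathbb B$, $z\in\Omega$ and $\|z-\zeta(g)\|\ge\tau'$.

So, for small $\eta$ and every $g$, a change of variables shows that
$$\omega_\eta(z\mid g)=\frac{\mathbf 1\{\|h_g(z)\|<\eta\}\;|\det\partial h_g(z)|}{\operatorname{vol}(\text{ball of radius }\eta)}$$
is a probability density on $\Omega$. As $\eta\to0$ it concentrates at $\zeta(g)$, uniformly in $g$.

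Draw $z$ from this density, and set $\Pi=\Pi(z,W(z)g)$. For fixed $z$, the weight $\omega_\eta$ is constant on each slice of Step 1. So for every continuous $\phi$,
$$\mathbb E\,\phi(g,z,\Pi)=\mathbb E\,\bar\phi(g,z,\Pi),\tag{8}$$
where $\bar\phi$ is the average of $\phi(g',z,\Pi)$ over $\{g'\in\mathbb B:\Pi g'=\Pi g\}$.

*Step 3: the limit.* This slice is a ball parallel to $\ker\Pi$, with center $\Pi g$ and radius $r'=(r^2-\|\Pi g\|^2)^{1/2}$. Hence $\bar\phi$ is continuous. The triple $(g,z,\Pi)$ lies in a compact space, so its law converges along some sequence $\eta\to0$.

Under the limit law, $g$ is uniform in $\mathbb B$, $z=\zeta(g)$, $W(z)\Pi=W(z)$, and (8) still holds. Thus, given $(z,\Pi,\Pi g)$, the vector $g$ is uniform in a ball of dimension $m-q$ and radius $r'$. Every $g'$ in this ball has $\Lambda_{g'}(z)=\Lambda_g(z)$, so it gives the same first outcome.

*Step 4: induction.* Put $\sigma'^2=r'^2/(m-q+2)$. Taking expectations in
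$$r^2-\|g\|^2=r'^2-\|g-\Pi g\|^2$$
gives $2\sigma^2=2\,\mathbb E\sigma'^2$. The remaining $k-1$ experiments form a well-posed protocol on the slice. By induction,
$$\mathbb E\|\hat g-g\|^2\ge\big(m-q-(k-1)q\big)\,\mathbb E\sigma'^2=(m-kq)\sigma^2.\qquad∎$$

### A.5 Proof of the Lower Bounds (Theorem 1(ii) and (iii))

**Part (ii).** Take $n=d^3+2$. Suppose a protocol with $k\le d^2$ experiments is exact on all networks of Section A.3, and fix its seed. Run it on the network with $g=0$, and let $(\theta^l,s^l)$ be the observed port values.

Let $Q_l$ be the matrix with columns $s^l_o-s^l_0$, $o=1,\dots,d$. Since $n>kd+1$, there is $g\ne0$ with $\sum_ig_i=0$ and $\sum_ig_i\theta^l_i=0$ for all $l$. Consider the linear maps on $\mathfrak B^d$ given by
$$M(a,b)=\Big(\sum_{o\ge1}a_oQ_l\iota_o\Big)_{l\le k},\qquad M'(a,b)=\sum_{o\ge1}b_o^\top\iota_o.$$

Suppose $M(a,b)=0$. Build the network from these pairs and a small multiple of $g$. By (5) and (6), it has the same forces at each $(\theta^l,s^l)$ as the network with $g=0$. The protocol therefore sees the same outcomes and gives the same answer, namely zero. By (7), $M'(a,b)=0$.

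So $M'$ factors through $M$: there are matrices $P_l$ with
$$\sum_ob_o^\top\iota_o=\sum_lP_l\sum_oa_oQ_l\iota_o.$$
Taking one nonzero pair at a time gives (1), column by column. Hence $k\ge\kappa$.

**Part (iii).** By Section A.1, $\mathfrak B$ contains $(0,\Delta)$ with $\Delta\ne0$. Choose $o$ with $\Delta^\top\iota_o\ne0$. Use this pair at output $o$, and the zero pair at the other outputs among $1,\dots,d$. Draw $g$ uniformly from a small centered ball in the hyperplane $\sum_ig_i=0$.

The forces (5) do not depend on $g$. The forces (6) depend on it only through $\sum_ig_i\theta_i\in\mathbb R^d$. So Lemma 6 applies with $m=n-1$.

By (7), $\nabla\mathcal L(0)=g\otimes\Delta^\top\iota_o$ is a fixed multiple of an isometric image of $g$. Projecting $v$ onto that image does not increase its error, and yields an estimate of $g$. Lemma 6 and $\mathbb E\|g\|^2=(n-1)\sigma^2$ give the bound. ∎

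### A.6 Proof of the Training Bound (Theorem 2)

*Realizing a loss.* By Lemma 5, some dipole has $D_{12}\ne D_{21}$. After possibly exchanging its ports, adding a symmetric part and rescaling, we obtain the one-way link $\left(\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right)$.

Let $\varphi:\mathbb R^n\to\mathbb R$ be smooth. Take hidden nodes $h\in\mathbb R^n$ and $t$, one output $s$, links $\theta_i\to h_i$ and $t\to s$, and the energy
$$\tfrac12\big(\|\theta\|^2+\|h\|^2+(t-\varphi(h))^2+s^2\big).$$
The hidden equations give $t=\varphi(h)$ and $h=\theta$. So the port forces are $f_\theta=\theta$ and $f_s=s-\varphi(\theta)$. With $C=s$, the loss is $\varphi$.

*The hard losses.* Fix a smooth radial cutoff $\chi$, equal to $1$ on the ball of radius $1/2$ and to $0$ outside the unit ball. Let $g_0,g_1,\dots$ be independent and uniform in the unit ball. For a small absolute constant $\alpha\le1/4$, put
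$$r_j=(\alpha/4)^j,\qquad c_0=0,\qquad c_{j+1}=c_j+\alpha r_jg_j.$$
Let $B_j$ be the closed ball with center $c_j$ and radius $r_j$. Define $\varphi_0=\frac12\|\theta\|^2$ and
$$\varphi_{j+1}(\theta)=\varphi_j(\theta)-W_j(\theta)g_j,\qquad W_j(\theta)=\alpha r_j\,\chi\Big(\frac{\theta-c_j}{r_j}\Big)(\theta-c_j)^\top.$$

The cutoff equals $1$ on $B_{j+1}\subset B_j$. By induction, $\varphi_j=\frac12\|\theta-c_j\|^2+\text{const}$ on $B_j$. The new term is supported in $B_j$ and has Hessian $O(\alpha)$. So for small $\alpha$, every $\varphi_j$ satisfies the hypotheses of the theorem, with minimizer $c_j$.

Let $R$ be the largest integer with $r_R^2/4\ge\delta$. Every $\delta$-minimizer of $\varphi_R$ lies in $B_R$.

*Stages.* Extend a protocol with $k$ experiments by clamping $\theta$ at its answer, and $s$ at $0$, forever after. Let $T_j$ be the first experiment whose steady state has $\theta\in B_j$, when the protocol runs on $\varphi_j$. This time depends only on the seed and on $g_0,\dots,g_{j-1}$.

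Since $\varphi_{j+1}=\varphi_j$ outside $B_j$, well-posedness implies that the runs on these two losses agree before $T_j$. In particular, $T_{j+1}\ge T_j$.

Put $\nu=\lfloor n/20\rfloor$. Call stage $j$ *short* if $T_j<\infty$ and $T_{j+1}<T_j+\nu$. Condition on the seed and on $g_0,\dots,g_{j-1}$, with $T_j<\infty$. Experiments $T_j,\dots,T_j+\nu-1$ on $\varphi_{j+1}$ form a protocol for $g_j$ as in Lemma 6, with $d=1$.

Their outcomes reveal $W_j(\theta)g_j$ at each observed $\theta$. They therefore determine the projection $\hat g$ of $g_j$ onto the span of the vectors $W_j(\theta)^\top$. We always have $\|\hat g-g_j\|\le1$. If some observed $\theta$ lies in $B_{j+1}$, this span contains $(\theta-c_j)/(\alpha r_j)$, so $\|\hat g-g_j\|\le1/4$. Hence
$$\frac{n-2\nu}{n+2}\le1-\frac{15}{16}\,\mathbb P(\text{short}),$$
which gives $\mathbb P(\text{short})\le1/5$.

By Markov's inequality, with probability at least $3/5$, at most half of the first $R$ stages are short. In that case $T_R\ge1+\nu R/2$. On the other hand, success on $\varphi_R$ has probability at least $1/2$ and implies $T_R\le k+1$. The two events intersect, so $k\ge\nu R/2\ge c\,n\log(1/\delta)$. ∎

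### A.7 Proof of the Limits on Tied Couplings (Theorem 3)

Suppose $S$ has cost at most $k$. Run the protocol for $e$ on $H=0$, and let $V(e)$ have the observed forces as columns. If $H\in S$ and $HV(e)=0$, then a small multiple of $H$ gives the same outcomes. Thus
$$H\in S,\quad HV(e)=0\quad\Longrightarrow\quad H^\top e=0.\tag{9}$$

**Part (i).** Condition (9) is semialgebraic in $(e,V)$. So we may choose $V(e)$, with columns $v_l(e)$, to be $C^1$ on a nonempty open set. Shrinking this set, we may assume that the map $H\mapsto HV(e)$ on $S$ has constant rank. Its pseudoinverse is then $C^1$ in $e$.

Applying the pseudoinverse to $HV(e)$ recovers $H$ up to an element of the kernel. By (9), this element does not affect $H^\top e$. So there are $C^1$ matrices $P_l(e)$ with
$$H^\top e=\sum_lP_l(e)\,H\,v_l(e)\qquad\text{for all }H\in S.$$
Differentiate at a point $e_0$, in an arbitrary direction $\xi$:
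$$H^\top\xi=\sum_lP_l(e_0)\,H\,\partial v_l(e_0)\,\xi+\sum_l\partial_\xi P_l(e_0)\,Hv_l(e_0).$$
This is (2), with $Q_l=\partial v_l(e_0)$ and $V=V(e_0)$. For the converse, apply the forces $Q_le$.

**Part (ii).** List the columns of $V(\iota_1),\dots,V(\iota_n)$ in order, and discard those lying in the span of earlier ones. This leaves $w_1,\dots,w_p$, with $p\le n$. Let $S_j$ consist of the $H\in S$ that annihilate $w_1,\dots,w_j$. By (9), $S_p=0$.

Each $H\in S_j$ annihilates the first $j$ columns of the original list. By (9), its first $\lfloor j/k\rfloor$ rows vanish. So $\dim S_j-\dim S_{j+1}\le n-\lfloor j/k\rfloor$, and
$$\dim S\le n^2-\sum_{j=0}^{n-1}\lfloor j/k\rfloor\le n^2-\frac{n(n-k)}{2k}.$$
The last step uses $\sum_{j<n}(j\bmod k)\le n(k-1)/2$.

**Part (iii).** Give matrices the Frobenius inner product. Put $T(H)=H^\top$, $\Phi(H)=\sum_lP_lHQ_l$, and $A_\pm=(T\pm\Phi)^*(T\pm\Phi)$. Both operators $A_\pm$ have spectrum in $[0,(1+\Gamma)^2]$.

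On $S$ we have $A_-=0$ and $\langle H,A_+H\rangle=4\|H\|^2$. So $A_+$ has at least $\dim S$ eigenvalues that are at least $4$.

Expand $A_+^j-A_-^j$. Each surviving term has an odd number of factors $T$. It therefore has the form $H\mapsto MH^\top M'$, and its trace is at most $n\|M\|\|M'\|$ in absolute value. Summing,
$$|\operatorname{tr}A_+^j-\operatorname{tr}A_-^j|\le2n(1+\Gamma)^{2j}.$$
For the polynomial $p(\lambda)=(1-\lambda/(1+\Gamma)^2)^t$, this gives
$$\dim S\le\operatorname{tr}p(A_-)\le\operatorname{tr}p(A_+)+2^{t+1}n\le n^2-\dim S+n^2p(4)+2^{t+1}n.$$
We conclude with $p(4)\le\exp(-t/\Gamma^2)$ and $2^t\le\sqrt n$. ∎

### A.8 Proof of the Construction (Theorem 4)

A *word* is a Kronecker product of $m$ factors from $\{I,X,Z,J\}$, with the notation of Section 5. The $4^m=n^2$ words are signed permutation matrices, and they form a basis of the $n\times n$ matrices. Let $N(\sigma)$ count the factors $J$ in a word $\sigma$. Since $J$ is antisymmetric and $I,X,Z$ are symmetric,
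$$\sigma^\top=(-1)^{N(\sigma)}\sigma.$$
Define
$$S=\operatorname{span}\{\sigma:\ |N(\sigma)-m/4|\le\ell/2\}.$$
For a uniformly random word, $N$ is binomial with parameters $m$ and $1/4$. Hoeffding's inequality gives the stated bound on $\dim S$.

Write $[\pi]$ for the map $H\mapsto\pi H\pi^\top$. Let $X_i,Z_i,J_i$ be the words with a single non-identity factor, in position $i$. Put
$$Y=\frac14\sum_{i=1}^m\big(\mathrm{Id}-[X_i]-[Z_i]+[J_i]\big).$$
The matrices $X,Z,J$ are orthogonal and anticommute pairwise. So the $i$-th term, including the factor $\frac14$, fixes a word whose $i$-th factor is $J$ and annihilates every other word. Hence $Y\sigma=N(\sigma)\sigma$.

Let $N_0,\dots,N_0+\ell'$ be the integers of $[0,m]$ within $\ell/2$ of $m/4$, so that $\ell'\le\ell$. By the binomial theorem, the polynomial
$$p(N)=(-1)^{N_0}\sum_{j=0}^{\ell'}(-2)^j\binom{N-N_0}{j}$$
equals $(-1)^N$ at each of them. Therefore $p(Y)H=H^\top$ for all $H\in S$.

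We have $[\pi][\pi']=[\pi\pi']$, and a product of words is a word up to sign. So $p(Y)=\sum c_\pi[\pi]$, where $\pi$ ranges over the words with at most $\ell$ non-identity factors. This is (3). The number of such words is
$$\sum_{j\le\ell}3^j\binom mj\le(3\mathrm em/\ell)^\ell.$$

Finally, the sum of the absolute coefficients is submultiplicative. It is at most $m$ for $Y$, and at most $2m$ for each factor $Y-(N_0+i)\,\mathrm{Id}$. Thus
$$\sum_\pi|c_\pi|\le\sum_{j\le\ell}\frac{(4m)^j}{j!}\le\Big(\frac{4m}{\ell}\Big)^\ell\sum_{j\le\ell}\frac{\ell^j}{j!}\le\Big(\frac{4\mathrm em}{\ell}\Big)^\ell.\qquad∎$$
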